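# Duplicating variables reduces sum-of-squares reasoning about wide clauses to local consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba (2018) proposed bounded-degree sum-of-squares as a tractable probability logic, in which a clause of any width is written as one linear inequality. We find the limits of this representation. Consider an unsatisfiable CNF on $n$ variables made of positive clauses and binary negative clauses, and let $\kappa\ge1$ be the first level at which local consistency refutes it. We show that once each variable is replaced by a disjunction of at least $80n\kappa^3$ copies, the degree needed for refutation is exactly $2\kappa+1$. Simulating level-$s$ failed-literal reasoning accordingly takes degree exactly $2s+1$ in the worst case, which corrects the stated bound of $s+1$.

With polynomially many copies, an $\Omega(\kappa)$ lower bound holds for every clause-by-clause polynomial encoding without auxiliary variables. It also holds for one encoding by 3-clauses, which lifts resolution width to sum-of-squares degree. Finally, we give CNFs of width $W$ that have degree-5 refutations when each clause has variables selecting a true literal, but need degree $\Omega(\sqrt W)$ in every clause-by-clause encoding without auxiliary variables. For refutations whose multipliers have total weight $\mathrm{poly}(W)$, this gap is optimal up to a factor $O(\log W)$.

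## 1 Introduction

Background knowledge often takes the form of a long list of alternatives. A symptom has at least one of many causes, and a task needs at least one of many resources. The length of the list depends on the vocabulary. We may use one attribute for "the patient has influenza," or a separate attribute for each strain. If the knowledge base treats all strains alike, we would expect this choice to have little effect on what can be inferred.

Juba (2018) proposed to reason about such knowledge, together with bounds on moments and partial examples, using bounded-degree sum-of-squares. A long clause cannot be written as a low-degree monomial, so he represents $\bigvee_i\ell_i$ by the support constraint $\sum_i\ell_i\ge1$. He shows that the resulting logic simulates space-bounded treelike resolution, regardless of the width of the clauses. On narrow clauses, sum-of-squares is far stronger than resolution, since it can count. It is natural to hope that this strength also extends to wide clauses.

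In this work we show that it does not survive a refinement of the vocabulary. Any CNF can be written with positive clauses and binary negative clauses. For formulas in this form, *after each variable is split into polynomially many copies, the logic refutes exactly what local consistency refutes.* Even the pigeonhole principle with $s$ holes then needs degree $2s+1$. This determines the optimal degree in Juba's simulation theorem.

We then ask whether a different representation would help. *No clause-by-clause encoding in the original variables avoids the lower bound, up to a constant factor.* Auxiliary variables can help: *selector variables reduce the degree for some formulas of width $W$ from $\Omega(\sqrt W)$ to five.* We show that this is nearly the largest possible gain for refutations of polynomial weight. But the choice of auxiliary variables matters, as we also give an encoding by 3-clauses that retains the lower bound.

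### 1.1 Relationship to Other Work

The closest earlier result is that of Potechin (2020). He showed that the ordering principle on $n$ elements, with its wide clauses written as sums, has sum-of-squares degree between $\Omega(n^{1/2-\epsilon})$ and $O(\sqrt n\log n)$. As in his work, our basic solutions are actual distributions that sometimes violate a clause, and our square-root upper bound uses Chebyshev polynomials. His lower bound concerns one formula and relies on its symmetry. Ours starts from an arbitrary formula, gives the exact degree, and applies to principles that have constant-degree refutations before duplication.

The linear encoding of the pigeonhole principle is hard for Sherali–Adams (Dantchev, Martin, and Rhodes 2009), but easy once squares are allowed (Grigoriev, Hirsch, and Pasechnik 2002). Atserias and Ochremiak (2019) showed that homomorphic equivalence of fixed finite constraint languages preserves bounded sum-of-squares degree. Duplicating values is such an equivalence, but our number of copies grows with the instance. Garg et al. (2018) lifted resolution width to the length of cutting planes proofs by a different method.

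Several of our tools are borrowed. Local consistency and its relation to width are due to Kolaitis and Vardi (2000) and Atserias and Dalmau (2008). Galesi and Thapen (2005) treat wide clauses. Our upper bounds of $2\kappa+1$ and $2s+1$ use standard conditioning arguments, as Juba's does. Lemma 3 is a rescaling of the dual polynomial for OR of Špalek (2008); see also Bun and Thaler (2013) and Bogdanov et al. (2016). The random paths in Section 4.3 are adapted from a reduction that Göös et al. (2022) used against approximate Nullstellensatz proofs. Our main contribution is to combine the dual polynomial with an arbitrary locally consistent family so as to obtain a solution of the semidefinite program.

## 2 Clauses in the Sum-of-Squares Probability Logic

### 2.1 The Relaxation

All variables are Boolean, polynomials are reduced to multilinear form, and $\bar x$ means $1-x$. Input formulas have no empty clause. For a clause $C$, put $g_C=\sum_{\ell\in C}\ell-1$.

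A *degree-$D$ solution* for a CNF $F$ is a linear functional $\tilde E$ on polynomials of degree at most $D$ such that

- $\tilde E[1]=1$;
- $\tilde E[q^2]\ge0$ whenever $2\deg q\le D$;
- $\tilde E[q^2g_C]\ge0$ whenever $C\in F$ and $2\deg q+1\le D$.

This is Juba's relaxation with the Boolean and complementarity axioms eliminated. We write $\deg(F)$ for the least $D$ at which there is no solution. By Cauchy–Schwarz, if $p,q$ have degree at most $D/2$ and $\tilde E[p^2]=0$, then $\tilde E[pq]=0$.

### 2.2 Local Consistency and Duplication

A *covering formula* $\Phi$ has variables $x_v$ for $v\in V$, where $|V|=n$. Its clauses are *demands* $\bigvee_{v\in C}x_v$, which we identify with sets $C\subseteq V$, and *conflicts* $\bar x_u\vee\bar x_v$ with $u\ne v$.

Every CNF $F$ has an equivalent covering formula $\Phi_F$. Its variables are the literals of $F$, and each clause of $F$ is a demand. Each complementary pair of literals is both a demand and a conflict.

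**Definition 1.** $\Phi$ is *$r$-consistent* if there is a nonempty family $K$ of subsets of $V$ such that

1. $K$ is closed under taking subsets;
2. every member of $K$ has size at most $r+1$ and contains no conflicting pair;
3. for every $\sigma\in K$ with $|\sigma|\le r$ and every demand $C$, some $v\in C$ has $\sigma\cup\{v\}\in K$.

For unsatisfiable $\Phi$, let $\kappa(\Phi)$ be the least $r$ for which $\Phi$ is not $r$-consistent.

An $r$-consistent formula is consistent at all lower levels, and $1\le\kappa(\Phi)\le n$. We recall the connection with resolution.

**Lemma 2** (after Atserias and Dalmau 2008).
*(a) A covering formula with clauses of size at most $\Delta$ and no resolution refutation of width $k+\Delta$ is $k$-consistent.*
*(b) If a 3-CNF $F$ has minimum refutation width $u$, then $u-3\le\kappa(\Phi_F)\le u$.*

*Proof.* (a) Let $K$ consist of the sets $\sigma$ of size at most $k+1$ such that no subclause of $\bigvee_{v\in\sigma}\bar x_v$ is derivable in width $k+\Delta$. Only the extension property needs checking. If it fails for $\sigma$ and $C$, then for each $v\in C$ we can derive a negative clause on $\sigma\cup\{v\}$ containing $\bar x_v$. Resolving these with $C$ stays within width $k+\Delta$ and contradicts $\sigma\in K$.

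(b) Substituting literals for the variables of $\Phi_F$ turns its refutations into refutations of $F$ of no greater width. So (a) gives the first inequality.

For the second, suppose $K$ witnesses $u$-consistency. We claim that no member of $K$ falsifies a clause of a width-$u$ refutation. A minimal member falsifying an axiom would extend to contain a conflict. One falsifying a resolvent would extend, by a value for the resolved variable, to falsify a premise. The claim follows by induction, but $\emptyset\in K$ falsifies the empty clause. ∎

The *$w$-fold duplication* $\Phi^{(w)}$ is obtained by substituting $x_{v,1}\vee\dots\vee x_{v,w}$ for each $x_v$. Thus a demand $C$ becomes $C\times[w]$, and a conflict between $u$ and $v$ becomes $w^2$ conflicts between their copies. The copies of $v$ form its *block*. They do not conflict with one another.

### 2.3 Distributions That Hide a Violated Clause

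Low-degree moments cannot distinguish a block that is usually zero from one that is never zero.

**Lemma 3.** *Let $d\ge1$ and $c\ge2$ be integers and let $w\ge cd^2$. There are $\theta\in(0,5/c]$ and distributions $\mu,\nu$ on $\{0,1\}^w\setminus\{0\}$ such that every $p$ of degree at most $d$ satisfies*
$$p(0)+\theta\,\mathbb E_\mu[p]=(1+\theta)\,\mathbb E_\nu[p].$$

*Proof.* Let $Z=\{0,1\}\cup\{cj^2:1\le j\le d\}$. For $z\in Z$, let $\psi(z)$ be proportional to $\prod_{z'\in Z\setminus\{z\}}(z'-z)^{-1}$, with $\psi(0)=1$. These are divided-difference weights on $d+2$ points. They alternate in sign, and $\sum_z\psi(z)f(z)=0$ whenever $\deg f\le d$. Moreover,
$$|\psi(cj^2)|=\frac1{cj^2-1}\prod_{i\in[d]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}
=\frac{2(d!)^2}{(cj^2-1)(d-j)!(d+j)!}\le\frac4{cj^2}.$$
The positive weights away from zero occur at odd $j$, so their sum $\theta$ is at most $\pi^2/(2c)<5/c$. The negative weights sum to $-(1+\theta)$.

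Let $\mu$ choose a Hamming weight in proportion to the positive weights away from zero, and then a uniform string of that weight. Define $\nu$ likewise from the negative weights. The identity holds because the average of $p$ over strings of weight $z$ is a polynomial in $z$ of degree at most $d$. ∎

Let $X$ consist of independent blocks $X_v\sim\mu$ for $v\in V$. For $\sigma\subseteq V$, let $X_\sigma$ be $X$ with the blocks outside $\sigma$ set to zero, and put
$$A_p(\sigma)=\mathbb E[p(X_\sigma)].$$
Given a family $K$ as in Definition 1 and $\epsilon>0$, the distribution $\mathcal D_{K,\epsilon}$ chooses $\sigma\in K$ with probability proportional to $\epsilon^{|\sigma|}$ and outputs $X_\sigma$. Its outputs satisfy every conflict of $\Phi^{(w)}$. The mean of $p$ under it has the sign of $\sum_{\sigma\in K}\epsilon^{|\sigma|}A_p(\sigma)$.

We will bound the negative terms of this sum in two ways. A small set can be compared with its extensions. A large set may have no extension, but can be compared with its subsets.

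**Lemma 4.**
*(a) Let $\sigma,\tau$ be disjoint and $\deg p\le d$. If $p\ge0$ on all assignments whose set of nonzero blocks is $\sigma\cup\tau$, then*
$$\sum_{\gamma\subseteq\tau}\theta^{|\gamma|}A_p(\sigma\cup\gamma)\ge0.$$
*(b) If $G_1,\dots,G_j\subseteq\sigma$ are disjoint and $\deg q<j$, then for every $X$,*
$$\sum_{I\subseteq[j]}(-1)^{|I|}\,q\big(X_{\sigma\setminus\bigcup_{i\in I}G_i}\big)=0.$$

*Proof.* For (a), apply Lemma 3 in each block of $\tau$. The sum equals $(1+\theta)^{|\tau|}$ times the mean of $p$ when the blocks in $\sigma$ follow $\mu$, those in $\tau$ follow $\nu$, and the others are zero. For (b), each monomial of $q$ avoids the blocks of some $G_i$, so its terms cancel in pairs. ∎

## 3 The Expressive Strength of the Linear Encoding

We can now determine the degree of a duplicated formula.

**Theorem 5.** *Let $\Phi$ be a covering formula on $n$ variables and let $r\ge1$.*

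*(a) If $\Phi$ is not $r$-consistent, then $\deg(\Phi^{(w)})\le2r+1$ for every $w\ge1$.*

*(b) If $\Phi$ is $(r-1)$-consistent and $w\ge80nr^3$, then $\Phi^{(w)}$ has a degree-$2r$ solution.*

*Hence, if $\Phi$ is unsatisfiable and $w\ge80n\kappa(\Phi)^3$, then*
$$\deg(\Phi^{(w)})=2\kappa(\Phi)+1.$$

*Proof.* (a) Suppose $\tilde E$ is a degree-$(2r+1)$ solution. Write $x^\tau$ for the product of the variables in $\tau\subseteq V\times[w]$, and let
$$K'=\{\tau:|\tau|\le r+1,\ \tilde E[x^\tau]>0\}.$$
This family contains $\emptyset$, and we check the three conditions of Definition 1.

Suppose $\emptyset\ne\alpha\subsetneq\tau\in K'$ and $\alpha\notin K'$. Then $\tilde E[(x^\alpha)^2]=0$. Both $\alpha$ and $\tau\setminus\alpha$ have size at most $r$, so Cauchy–Schwarz gives $\tilde E[x^\tau]=0$, a contradiction. Thus $K'$ is closed under subsets.

For conflicting variables $x,x'$, we have $0\le\tilde E[x^2(1-x-x')]=-\tilde E[xx']$. So no member of $K'$ contains a conflict.

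If $\tau\in K'$ has size at most $r$ and $C$ is a demand, multiplying its inequality by $(x^\tau)^2$ gives
$$\sum_{v\in C,\,a\in[w]}\tilde E[x^\tau x_{v,a}]\ge\tilde E[x^\tau]>0.$$
So $\tau$ has the required extension.

Now project the members of $K'$ to $V$. Each projected set has a preimage in $K'$ of the same size, so the projections show that $\Phi$ is $r$-consistent.

(b) Let $K$ witness $(r-1)$-consistency. Put $\epsilon=1/(nr)$, and apply Lemma 3 with $d=2r-1$ and $c=20nr$, so that $\theta\le\epsilon/4$. Our solution is expectation under $\mathcal D_{K,\epsilon}$. As this is an actual distribution satisfying the conflicts, only the demands need checking.

Fix a demand $C$ and a polynomial $q$ of degree at most $r-1$. Put $p=q^2g_{C\times[w]}$ and $B(\sigma)=\mathbb E[q(X_\sigma)^2]$. If $\sigma$ meets $C$, then $A_p(\sigma)\ge0$. Otherwise $A_p(\sigma)=-B(\sigma)$. Among the sets $\sigma\in K$ disjoint from $C$, let $M$ be the sum of $\epsilon^{|\sigma|}B(\sigma)$ over those of size less than $r$, and $M'$ the sum over those of size $r$.

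Each $\sigma$ counted in $M$ has an extension $\sigma\cup\{v\}\in K$ with $v\in C$. Lemma 4(a) gives $A_p(\sigma\cup\{v\})\ge B(\sigma)/\theta$. Different sets $\sigma$ have different extensions, since removing $C$ recovers $\sigma$. So the sets meeting $C$ contribute at least $(\epsilon/\theta)M\ge4M$.

For $|\sigma|=r$, Lemma 4(b) with singleton groups writes $q(X_\sigma)$ as a signed sum of the values $q(X_{\sigma\setminus\gamma})$ for $\emptyset\ne\gamma\subseteq\sigma$. Cauchy–Schwarz with weights $r^{-|\gamma|}$, whose sum is at most $e-1$, gives
$$B(\sigma)\le(e-1)\sum_{\emptyset\ne\gamma\subseteq\sigma}r^{|\gamma|}B(\sigma\setminus\gamma).$$
If $\sigma$ is counted in $M'$, then every such $\sigma\setminus\gamma$ is counted in $M$. Therefore
$$M'\le(e-1)M\sum_{\emptyset\ne\gamma\subseteq V}(\epsilon r)^{|\gamma|}\le(e-1)^2M\le3M.$$
Altogether, $\sum_{\sigma\in K}\epsilon^{|\sigma|}A_p(\sigma)\ge4M-M-3M=0$. ∎

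The theorem limits simulation results that ignore the width of clauses. Suppose a class of covering formulas is closed under duplication and is refuted in degree $2r+2$. By part (b), no member of the class is $r$-consistent, so local consistency already refutes all of it.

We next apply the theorem to the fragments that Juba considers (see Ansótegui et al. 2008). A *level-0 refutation* is a refutation by unit propagation. A *level-$s$ refutation* may repeatedly infer $\bar\ell$ whenever asserting $\ell$ yields a level-$(s-1)$ refutation, and it ends with a level-$(s-1)$ refutation. For $s\ge1$, a unit propagation step is a special case of this failed-literal rule.

**Theorem 6.** *Every CNF $F$ with a level-$s$ refutation has $\deg(F)\le2s+1$. For every $s\ge1$, equality holds for some such CNF on $O(s^7)$ variables.*

*Proof.* We prove a stronger upper bound by induction. If $F$ has a level-$s$ refutation given a set $\rho$ of asserted literals, then no degree-$(2s+1)$ solution has $\tilde E[\ell]\ge1$ for all $\ell\in\rho$.

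Let $s=0$. If all literals of a clause but one have value at most zero under $\tilde E$, then the last has value at least one. So unit propagation preserves the hypothesis, and a falsified clause contradicts its inequality.

Let $s\ge1$. For $\ell\in\rho$, the hypothesis gives $\tilde E[\bar\ell^{\,2}]=0$, and hence $\tilde E[\bar\ell\ell']=0$ for every literal $\ell'$. Suppose $\ell'$ is a failed literal and $\tilde E[\ell']>0$. Then $p\mapsto\tilde E[\ell'p]/\tilde E[\ell']$ is a degree-$(2s-1)$ solution, because $\ell'q^2=(\ell'q)^2$. It gives value one to every literal of $\rho\cup\{\ell'\}$, contrary to the induction hypothesis. So $\tilde E[\ell']=0$, and each inference preserves the hypothesis. The final level-$(s-1)$ refutation gives a contradiction.

For the lower bound, let $\Phi$ be the pigeonhole formula with $s+1$ pigeons and $s$ holes. Each pigeon demands a hole, and two placements in the same hole conflict. Partial matchings show that $\Phi$ is $(s-1)$-consistent. With $w=80s^4(s+1)$, Theorem 5(b) gives $\deg(\Phi^{(w)})>2s$.

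It remains to give a level-$s$ refutation of $\Phi^{(w)}$. Assert any copy of a placement of the first pigeon. Unit propagation removes that hole from all other pigeons. For $s=1$ this falsifies a clause. For $s>1$ it leaves the duplicated formula with $s-1$ holes, which has a level-$(s-1)$ refutation by induction. So every variable in the first pigeon's demand fails. ∎

Theorem 4 of Juba (2018) states the bound $s+1$. With total degree as defined there, Theorem 6 shows that this is too small for every $s\ge1$. The reason is that conditioning on a literal costs two degrees. The bound $s+1$ is correct, and by Theorem 6 optimal, if it is read as the degree of the monomials that index the moment matrix. The conclusion that fixed $s$ needs only fixed degree is unaffected.

**Weaknesses.** These are lower bounds for the logic, and not for all reasoning algorithms. An algorithm that recognizes the copies could merge them first. Partial examples that reveal the copies could also make a query easy. Examples that hide all variables of the formula do not help, since the same solution can then be used for every example in Juba's learning program.

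## 4 Other Encodings of Clauses

### 4.1 Encodings in the Original Variables

One might try to replace $\sum_i\ell_i\ge1$ by better polynomial constraints, or to add constraints derived from several clauses. A single distribution defeats all such attempts within the following parameters.

**Theorem 7.** *Let $\Phi$ be an unsatisfiable, $k$-consistent covering formula on $n$ variables. Let $d,t\ge1$ be integers with $m:=k+2-t\ge d+1$, and put*
$$b=\Big\lfloor\frac m{d+1}\Big\rfloor,\qquad\lambda=(5d+5)^{1/b}.$$
*If $w\ge70d^2t\lambda n/m$, there is a distribution $\mathcal D$ on assignments to $\Phi^{(w)}$ with the following property. Whenever $p$ has degree at most $d$ and is nonnegative on all assignments satisfying the conflicts and some fixed set of at most $t$ demands, $\mathbb E_{\mathcal D}[p]\ge0$.*

*Proof.* Note that $m\le k+1\le n$. Put $\epsilon=m/(en\lambda)$ and apply Lemma 3 with $c=\lceil68t\lambda n/m\rceil$, so that $\theta\le\epsilon/(5t)$. Let $K$ witness $k$-consistency, and take $\mathcal D=\mathcal D_{K,\epsilon}$.

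Fix $p$ and demands $C_1,\dots,C_t$ as in the statement, allowing repetitions. Write $A=A_p$ and $M=\sum_{\sigma\in K}\epsilon^{|\sigma|}|A(\sigma)|$. It suffices to show that the sets with $A(\sigma)<0$ contribute at most $M/2$ to this sum.

First consider $|\sigma|\ge m$. Apply Lemma 4(b) to $d+1$ disjoint $b$-subsets of $\sigma$, chosen uniformly at random. The union of any $i$ of them is a uniform $ib$-subset, so
$$|A(\sigma)|\le\sum_{i=1}^{d+1}\binom{d+1}i\binom m{ib}^{-1}\sum_{\gamma\subseteq\sigma,\ |\gamma|=ib}|A(\sigma\setminus\gamma)|.$$
Multiply by $\epsilon^{|\sigma|}$ and sum over these $\sigma$. For each $i$, a member of $K$ occurs as $\sigma\setminus\gamma$ at most $\binom n{ib}$ times. Since $\binom nj/\binom mj\le(en/m)^j$, the total is at most
$$M\sum_{i=1}^{d+1}\binom{d+1}i\lambda^{-ib}\le(e^{1/5}-1)M\le M/4.$$

Now consider $|\sigma|\le m-1=k+1-t$. At most $t$ extensions give a set $\sigma\cup\tau\in K$ that meets every $C_i$. Choose $\tau$ minimal. By Lemma 4(a),
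$$\max\{0,-A(\sigma)\}\le\sum_{\emptyset\ne\gamma\subseteq\tau}\theta^{|\gamma|}|A(\sigma\cup\gamma)|.$$
For $\rho\in K$, let $U(\rho)$ be the set of $v$ such that $\rho\cap C_i=\{v\}$ for some $i$. Then $|U(\rho)|\le t$. Minimality of $\tau$ gives $\gamma\subseteq U(\sigma\cup\gamma)$ in the sum above. As $\rho=\sigma\cup\gamma$ and $\gamma$ together determine $\sigma$, the negative terms from small sets contribute at most
$$\sum_{\rho\in K}\epsilon^{|\rho|}|A(\rho)|\sum_{\emptyset\ne\gamma\subseteq U(\rho)}(\theta/\epsilon)^{|\gamma|}\le(e^{1/5}-1)M\le M/4.\qquad∎$$

Call a system of polynomial equations and inequalities in the variables of a CNF a *clause-by-clause encoding* if each constraint follows from a single clause. Every condition imposed by its degree-$d$ relaxation is covered by Theorem 7 with $t=1$. Taking $k=d=\kappa-1$, where $\kappa=\kappa(\Phi)\ge2$, shows that every such encoding of $\Phi^{(w)}$ needs degree at least $\kappa$ once $w\ge350n\kappa^2$. The case $t=d$ also covers Positivstellensatz refutations, which may multiply clause inequalities together.

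### 4.2 Selector Variables

The *selector encoding* of a CNF has a new Boolean variable $y_{C,\ell}$ for each clause $C$ and literal $\ell\in C$. Its constraints are
$$\sum_{\ell\in C}y_{C,\ell}-1=0,\qquad y_{C,\ell}\,y_{C,\ell'}=0\quad(\ell\ne\ell'),\qquad y_{C,\ell}\,\bar\ell=0.$$
Every distribution on models of the CNF extends to these variables, so the encoding is sound for probabilistic queries.

A degree-$D$ refutation is an identity $-1=\sum_iq_i^2+\sum_ju_jh_j$ on the Boolean cube, where the $h_j$ are the left sides above and each product has degree at most $D$ before reduction. Its *weight* is the sum of the absolute values of the coefficients of all the $u_j$.

We will eliminate auxiliary variables by averaging. Suppose they are divided into groups $y_C$. For each $C$, let $L_C$ be a linear map from polynomials in $y_C$ to polynomials in $x$, with $L_C1=1$. Extend $L_C$ by treating all other variables as scalars. Write $L_T=\prod_{C\in T}L_C$, and let $L$ be the product over all groups. The following is an algebraic form of the decomposition of Efron and Stein (1981).

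**Lemma 8.** *Let $q_T=\prod_{C\in T}(I-L_C)\prod_{C\notin T}L_C\,q$. If $g$ involves none of the groups, then*
$$L(gq^2)=\sum_{|T|\le\deg q}L_T(gq_T^2).$$

*Proof.* The maps $L_C$ are commuting idempotents, so $q=\sum_Tq_T$. The map $I-L_C$ kills monomials that avoid $y_C$, so $q_T=0$ when $|T|>\deg q$. Also, $q_T$ involves only the groups in $T$. If $C\in T\setminus T'$, then $L_C(gq_Tq_{T'})=gq_{T'}L_Cq_T=0$. Thus the cross terms vanish. ∎

**Theorem 9.**
*(a) For all sufficiently large $W$, there is a CNF with clauses of size at most $W$ and $O(W^{3/2}\log W)$ variables with the following properties. Its selector encoding has a refutation of degree 5 and weight $\mathrm{poly}(W)$. Every clause-by-clause encoding of it has a solution of degree $\Omega(\sqrt W)$.*

*(b) Let $W,S\ge2$. If $F$ has clauses of size at most $W$, and its selector encoding has a refutation of degree $D$ and weight at most $S$, then $\deg(F)=O(D\sqrt W\log S)$.*

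*Proof.* (a) Ben-Sasson and Wigderson (2001) show that for all large $h$ there is a bipartite graph on $h+1$ pigeons and $h$ holes, with at most five edges per pigeon, whose pigeonhole formula $\Phi$ requires resolution width $\Omega(h)$. This is a covering formula with one variable per edge. By Lemma 2, it is $k$-consistent for some $k=\Omega(h)$.

Apply Theorem 7 with $t=1$. Given $d$, choose $h=\Theta(d\log d)$ large enough that $\lambda\le2$. Since $n/m=O(1)$, some $w=O(d^2)$ suffices. The clauses of $\Phi^{(w)}$ have size at most $5w$, so we may take $d=\Theta(\sqrt W)$. This gives the lower bound and the number of variables.

For the refutation, let $H_j$ be the sum of all selectors, in all pigeons' demands, that point to a copy of an edge into hole $j$. The product of two distinct such selectors $y,y'$ is a combination of the constraints in degree at most five. For one pigeon, it is itself a constraint. For two pigeons, with selected variables $x,x'$, we have
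$$yy'=y'(y\bar x)+yx(y'\bar x')+yy'xx',$$
$$xx'=-xx'(y_1+y_2-1)+x'(y_1x)+x(y_2x'),$$
where $y_1,y_2$ are the selectors of the conflict $\bar x\vee\bar x'$. Hence, modulo the constraints,
$$\sum_j(1-H_j)^2=\sum_j(1-H_j)=h-(h+1)=-1.$$
Each pair of selectors contributes constant weight, so the weight is polynomial in $W$.

(b) Put $\delta=1/(2S)$. With $T_R$ the Chebyshev polynomial of degree $R$, let
$$f(z)=T_R\Big(\frac{W+1-2z}{W-1}\Big)\Big/\,T_R\Big(\frac{W+1}{W-1}\Big).$$
Then $f(0)=1$ and $f^2\le1$ on $[0,W]$. The denominator is at least $\frac12(1+2/\sqrt W)^R$, so $f^2\le\delta$ on $[1,W]$ for some $R=O(\sqrt W\log S)$. The polynomial $f_1(z)=(1-f(z)^2)/z$ is nonnegative on $[0,W]$.

For a clause $C$, put $N_C=\sum_{\ell\in C}\ell$ and
$$P_{C,\ell}=\ell\,f_1(N_C),\qquad P_{C,\bot}=f(N_C)^2.$$
For each $x$ these numbers form a probability distribution. Independently for each clause, select $\ell$ with probability $P_{C,\ell}$, and set $y_C=0$ with probability $P_{C,\bot}$. Let $L_C$ average over this choice.

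We use the Markov–Lukács theorem: a polynomial of degree at most $2R+1$ that is nonnegative on $[\alpha,\beta]$ equals $(z-\alpha)s_1+(\beta-z)s_2$ for sums of squares $s_1,s_2$ of degree at most $2R$. On the cube, $\ell$, $N_C$ and $W-N_C$ are sums of squares of affine functions. So each of the probabilities above is a sum of squares of degree $O(R)$.

For $\deg q\le D$, Lemma 8 now shows that $L(q^2)$ is a sum of squares of degree $O(DR)$. Indeed, expand $L_T(q_T^2)$ over the choices made for the clauses in $T$. Each term is a product of at most $D$ probabilities and the square of a polynomial in $x$ of degree $O(DR)$.

Suppose $F$ has a solution $\tilde E$ whose degree is a sufficiently large constant times $DR$. Applying Markov–Lukács to $\delta-f^2$ on $[1,W]$, and using the clause inequality, gives $\tilde E[P_{C,\bot}]\le\delta$.

Apply $\tilde E\circ L$ to the refutation. The squares contribute a nonnegative amount. The last two kinds of constraints always hold under our random choice, so their multiples contribute zero. For a monomial $u$, let $u'$ be $u$ with $y_C$ set to zero. Then
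$$L\Big(u\Big(\sum_\ell y_{C,\ell}-1\Big)\Big)=-P_{C,\bot}\,L(u').$$
Both $L(u')=L(u'^2)$ and $1-L(u')=L((1-u')^2)$ are sums of squares of degree $O(DR)$. So the value of this term under $\tilde E$ lies in $[-\delta,0]$. Summing over the monomials gives $-1\ge-\delta S=-1/2$, a contradiction. ∎

### 4.3 An Encoding by 3-Clauses

A selector names exactly one true literal. We finish by showing that merely making the clauses narrow need not help.

**Theorem 10.** *From a covering formula $\Phi$ one can construct in polynomial time an equisatisfiable 3-CNF $\Psi$ such that, if $\Phi$ is unsatisfiable,*
$$\kappa(\Phi)/2<\deg(\Psi)\le2\kappa(\Phi)+1.$$
*In particular, an unsatisfiable 3-CNF of minimum refutation width $u$ is mapped to a 3-CNF $\Psi$ with $(u-3)/2<\deg(\Psi)\le2u+1$.*

*Proof.* Start with $\Phi^{(w)}$ for $w=44n^4$, and keep its conflicts. Replace each demand $x_1\vee\dots\vee x_W$ as follows. Form a directed graph with a source $o$ and layers $0,\dots,n$ of $W$ nodes each. Join $o$ to all of layer 0, and join each layer completely to the next. Write $v[p]$ for the $p$th successor of a node $v$.

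Each node $v$ outside layer $n$ has new variables $z_{v,1},\dots,z_{v,W}$, and we put $a_v=z_{v,1}$. For the $p$th node $v$ of layer $n$, put $a_v=x_p$. The clauses are $a_o$ and
$$\bar z_{v,p}\vee z_{v,p+1}\vee a_{v[p]}\qquad(1\le p\le W),$$
with $z_{v,W+1}$ omitted. By following true variables from the source, we see that these clauses imply the demand.

Conversely, given $x\ne0$, we extend it at random. Choose independent uniform permutations $\pi_1,\dots,\pi_n$ of $[W]$. Let $S_n=\{p:x_p=1\}$ and $S_{i-1}=\pi_i^{-1}(S_i)$. For each $p\in S_{i-1}$, mark the edge from node $p$ of layer $i-1$ to node $\pi_i(p)$ of layer $i$. Also mark the edge from $o$ to a uniformly random member of $S_0$. Let $z_{v,p}$ be the number of marked edges from $v$ to nodes $v[p']$ with $p'\ge p$. These values are Boolean and satisfy the new clauses. This proves equisatisfiability.

The upper bound is proved as in Theorem 5(a), with a change only in the extension step. If $\tilde E[x^\tau]>0$, then $\tilde E[x^\tau a_o]>0$. Multiplying $z_{v,p+1}+a_{v[p]}-z_{v,p}\ge0$ by $(x^\tau)^2$ carries this positivity forward, until $\tilde E[x^\tau x_p]>0$ for some $p$.

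For the lower bound, put $\kappa=\kappa(\Phi)$ and $d=\lfloor\kappa/2\rfloor<n$. We may assume $d\ge1$. We claim that the mean of a monomial of degree $j\le d$ in one demand's new variables agrees, for $x\ne0$, with a polynomial in $x$ of degree at most $j$.

Each $z_{v,p}$ is a sum of indicators of marked edges, so it suffices to treat a product of $j$ distinct indicators. If no edge leaves $o$, then for fixed permutations each indicator is zero or a single variable $x_p$, and the claim follows. If two edges leave $o$, the product is zero.

Suppose exactly one edge leaves $o$. Since $j<n$, there is an $i$ such that none of our edges joins layers $i-1$ and $i$. Given $x$, the set $S_{i-1}$ is a uniform set of size $N=\sum_px_p$, independent of all permutations other than $\pi_i$. So the mean factors into a part before this gap and a part after it. The later part was treated above. For fixed $\pi_1,\dots,\pi_{i-1}$, the earlier part is either zero or
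$$\frac1N\Pr[Q\subseteq S_{i-1}]=\frac{(N-1)(N-2)\cdots(N-|Q|+1)}{W(W-1)\cdots(W-|Q|+1)}.$$
Here $Q$ is a fixed nonempty set, of size at most the number of our edges before the gap, counting the edge from $o$. This is a polynomial in $N$ of degree $|Q|-1$, which proves the claim.

For each demand $C$, define $L_C$ on monomials of degree at most $d$ by these polynomials, and as zero on higher monomials. Then $L_C$ does not increase degree. On polynomials of degree at most $d$, it is a true conditional expectation whenever $x$ satisfies $C$.

Apply Theorem 7 with $k=\kappa-1$ and $t=d$. Here $m\ge d+1$, so it requires at most $350d^3n\le44n^4$ copies. With the resulting distribution $\mathcal D$, set $\tilde E[p]=\mathbb E_{\mathcal D}[Lp]$.

Let $g$ be $1$ or the linear form of a clause of $\Psi$, and let $2\deg q+\deg g\le d$. The polynomial $g$ involves new variables of at most one demand $C_0$; choose $C_0$ arbitrarily if it involves none. Apply Lemma 8 to the other demands, and then apply $L_{C_0}$. This gives
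$$L(gq^2)=\sum_{|T|\le\deg q}L_{T\cup\{C_0\}}(gq_T^2).$$
Each summand has degree at most $d$. Whenever $x$ satisfies the conflicts and the demands in $T\cup\{C_0\}$, the summand is the mean of a nonnegative quantity. There are at most $\lfloor d/2\rfloor+1\le d$ such demands. Theorem 7 therefore gives $\tilde E[gq^2]\ge0$, so $\tilde E$ is a degree-$d$ solution.

The last statement follows by applying the construction to $\Phi_F$ and using Lemma 2(b). ∎

## 5 Directions for Future Work

Theorem 9 leaves a logarithmic gap for refutations of polynomial weight. It also leaves open whether refutations of exponential weight can make selector variables more valuable still. If products of clause inequalities are allowed, the proof of Theorem 9(a) with $t=d$ gives degree $\Omega(W^{1/3})$, and we do not know whether $\Omega(\sqrt W)$ holds there too. Finally, our results favor using selectors for the wide clauses of a knowledge base. It would be useful to know whether the cheaper, standard translation of a wide clause into a chain of 3-clauses is as strong, up to a constant factor in degree.
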